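# Iterated Logarithms in Supermarket Models with One Mobile Server: Lower Bound and Construction

Claude

*Autonomous unpublished manuscript*

## Abstract

Q.-L. Li studied a supermarket model in which one mobile server attends $n$ waiting lines. Each Poisson arrival can reach $d$ randomly sampled lines, and each Poisson service epoch can reach $f$ of them. This paper determines, for $f\ge2$, how short the queues can be made when the server may also keep $m\ge0$ lines in registers. At load $\rho<1$ and as $n\to\infty$, the least mean number of customers per line is
$$\log_f\underbrace{\log\cdots\log}_{m+1}\frac1{1-\rho}+O(1),$$
where the inner logarithms are truncated below at one and the error bound depends only on $d$. The lower bound holds for every $n$ and every Markovian policy, even one that knows all queue lengths. The matching policy inspects only sampled and registered lines. Each register is therefore worth exactly one more logarithm. For fixed $m\ge1$, a server that always serves the longest line within reach cannot attain this order.

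## 1 Introduction

This paper asks how far the performance of the mobile-server model of Li [1, Section 5.1] can be improved. In that model the arrivals have $d$ input choices and the server has $f$ output choices. A service epoch is lost when every sampled line is empty. At load $\rho$, only a fraction $1-\rho$ of the epochs may be lost, so the lines must be long enough to make this event rare. We allow the server to remember a few lines and optimize over all routing, service and memory rules. The optimum is found up to an additive constant.

Random sampling is useful when a system is too large for its state to be collected before each decision. For dedicated servers with $d\ge2$ input choices, Vvedenskaya, Dobrushin and Karpelevich [2] and Mitzenmacher [3] found a doubly exponential fixed point, whose mean has order $\log\frac1{1-\rho}$. Output choices were analyzed by Alanyali and Dashouk [4] and Dieker and Suk [5]. Summing the fixed point of their serve-longest rule gives order $\log\log\frac1{1-\rho}$.

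Memory has been studied in several directions. Tassiulas [6] obtained maximum throughput by comparing a stored schedule with a random one. Dispatchers that remember a good choice were treated by Mitzenmacher, Prabhakar and Shah [7], Luczak and Norris [8], and Los, Sauerwald and Sylvester [9]. There the improvement stays on the doubly exponential scale. Gamarnik, Tsitsiklis and Zubeldia [10] obtained bounded delay with little memory by letting idle servers send messages, which our passive lines cannot do. We know of no earlier policy for the mobile server that beats order $\log\log\frac1{1-\rho}$ with fixed numbers of samples and registers, and of no earlier lower bound for such policies.

The paper makes two contributions. The first is a lower bound showing that a register can remove at most one logarithm. Its proof is a stationary version of the layered induction of Azar, Broder, Karlin and Upfal [11], nested inside an induction over the registers. The second is a policy that removes one logarithm per register. It sets aside ever smaller classes of reserve lines, each of which absorbs the epochs that the preceding classes would lose. Each register follows the comparison rule of [6, 7]. The analysis uses averaging over fast variables, as in [8, 12], and the link between monotonicity and $\ell^1$-contraction due to Crandall and Tartar [13]. We prove the versions that we need.

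Section 2 describes the model and states the results. Section 3 proves the lower bounds. Section 4 constructs the policy, derives its fixed-point equations and estimates their solutions.

## 2 Supermarket Models with One Mobile Server

In this section we add registers to the mobile-server model and state the main results.

There are $n$ waiting lines and the load is $\rho\in(0,1)$. Write $\varepsilon=1-\rho$. The model has three ingredients.

1. **Arrivals** form a Poisson process of rate $n\rho$. Each customer samples $d\ge1$ lines and joins one of them.
2. **Service epochs** form an independent Poisson process of rate $n$. The server samples $f\ge2$ lines $I_1,\dots,I_f$. It either removes one customer from a sampled or registered line, or removes none. In the latter case the epoch is *idle* and is lost.
3. **Registers** hold at most $m\ge0$ lines. After an arrival or an epoch, the new registered lines are chosen from the old ones and the lines just sampled.

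All samples are independent and uniform, with replacement. A *policy* makes the above choices. It may randomize, and it may depend on the samples, the registers, all queue lengths, and a countably valued auxiliary variable updated at each event. Thus the registers restrict access to lines but place no restriction on knowledge.

The system is a countable Markov chain. We call the policy stable if this chain has a stationary distribution. Under any such distribution, $L$ denotes the mean number of customers per line. By Little's law the mean sojourn time is $L/\rho$.

Logarithms without a base are natural. Put
$$\ell_0=1/\varepsilon,\qquad \ell_{i+1}=\max\{1,\log\ell_i\}.$$

**Theorem 1.** *For all $n,d\ge1$, $f\ge2$, $m\ge0$ and $\rho\in(0,1)$, every stable policy satisfies*
$$L\ge\log_f\ell_{m+1}-\log_f\log(4d)-6.$$

**Theorem 2.** *There is an absolute constant $C$ such that, for all $f\ge2$, $m\ge0$ and $\rho\in(0,1)$, there are stable policies, one for each large $n$, with*
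$$\limsup_{n\to\infty}L\le\log_f\ell_{m+1}+C.$$
*These policies send each arrival to its first sample and use no auxiliary variable. They inspect only the names and lengths of sampled and registered lines.*

Let $\log^*(1/\varepsilon)=\min\{i:\ell_i=1\}$. Fix $d$ and $f\ge2$, and let $n\to\infty$ first. By the two theorems, $L$ can be kept bounded as $\rho\uparrow1$ if and only if
$$m\ge\log^*\frac1{1-\rho}-O(1).$$

The next result shows that the server has to abandon the serve-longest discipline to obtain this gain.

**Theorem 3.** *Let $m\ge1$. Suppose a stable policy always serves a longest line among those sampled or registered, unless all are empty. Then*
$$\ell_2\le(3\lceil L\rceil+4)\log\big(10dfm\lceil L\rceil^2\big).$$
*In particular, $L=\Omega(\ell_2/\ell_3)$ as $\rho\uparrow1$ for fixed $d,f,m$.*

**Remark 1.** The model of [1] has $m=0$, joins the shortest sample and serves the longest. Its fixed-point equation is given there as $\pi_k^f=\rho\pi_{k-1}^d$, and transience is inferred for $d<f$. However, $\pi_k^f$ is the probability that the *shortest* sample has at least $k$ customers. For the longest sample, the equation is
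$$1-(1-\pi_k)^f=\rho\pi_{k-1}^d .$$
That model is stable for all $d,f$ and $\rho<1$. Indeed, if $x_i$ are the queue lengths, then $\sum_i x_i^2$ has drift at most $2n-2\varepsilon\sum_i x_i$.

**Remark 2.** The constant $C$ from our proof is large, and we do not quantify how large $n$ must be. Some condition on $n$ is necessary, since comparison with one M/M/1 queue gives $L\ge\rho/(n\varepsilon)$. The results concern the mean only, and the case $f=1$ is not treated.

## 3 A Lower Bound for All Policies

In this section we prove Theorems 1 and 3. We show that short queues force the server to use a register, and then exhaust the registers one at a time.

### 3.1 Balance relations

Assume $L<\infty$ and put $\bar k=\lceil L\rceil\ge1$. Observe the stationary chain at its events. Each step is an arrival with probability $\rho/(1+\rho)\le1/2$ and an epoch otherwise. Let $U_k$ be the fraction of lines with at most $k$ customers, so that $U_{-1}=0$.

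If an integer function of the state changes by at most one per step, then its transitions $c\to c+1$ and $c+1\to c$ are equally likely. Applied to the total number of customers, this gives
$$P(\text{the step is an idle epoch})=\varepsilon/(1+\rho)\le\varepsilon. \tag{1}$$
Applied to $nU_{i-1}$, it shows that a service at length $i$ is as likely as an arrival joining length $i-1$. An arrival can join only one of its $d$ samples. Hence, for integers $H\ge1$,
$$P(\text{service at length}\le k)\le\frac d2\,EU_{k-1},\qquad P(\text{service at length}>H)\le\frac{dL}{2H}. \tag{2}$$
The same balance, restricted to small values of $U_{i-1}$, gives
$$P(\text{service at length }i,\text{ after which }U_{i-1}<u)\le du/2. \tag{3}$$

Let $A(k,j,H,u)$ be the set of states in which $U_k\ge u$ and at most $m-j$ registered lines are longer than $H$. This set is empty for $j=m+1$. Call the triple $(k,j,H)$ *attained* if
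$$P\big(A(k,j,H,1/H)\big)\ge1/H.$$

### 3.2 Exhausting the registers

**Lemma 1.** *There is $k\in\{0,\dots,\bar k\}$ such that, with*
$$H_1=10df\bar k\,(4d)^{f^{\bar k-k+1}},$$
*either $\varepsilon\ge1/H_1$ or $(k,1,H_1)$ is attained.*

*Proof.* For $-1\le i\le\bar k$, put $\beta_i=2d(4d)^{-f^{\bar k-i}}$. Then $\beta_i\le\frac12 4^{-(\bar k-i)}$, so $\sum_i\beta_i<1$. On the other hand,
$$\sum_{i=0}^{\bar k}EU_i\ge\bar k+1-L\ge1.$$
Let $k\ge0$ be the least index with $EU_k\ge\beta_k$, and put $q=(4d)^{-f^{\bar k-k+1}}$.

Consider the event that the step is an epoch whose samples all have length at most $k$, and which serves no line of length at most $k$. By Jensen's inequality and (2), its probability is at least
$$\tfrac12\beta_k^f-\tfrac d2\beta_{k-1}\ge(2d^2-d^2)q\ge q.$$

Such an epoch is idle or serves a registered line. Discard the cases in which it is idle, starts with $U_k<1/H_1$, or serves a line longer than $H_1$. Within the event considered, these have probabilities at most $\varepsilon$, $1/H_1$ and $d\bar k/H_1$, respectively. Every remaining case starts in $A(k,1,H_1,1/H_1)$. If both conclusions of the lemma failed, we would get $q\le(3+d\bar k)/H_1<q$. ∎

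**Lemma 2.** *Let $0\le k\le\bar k$ and $1\le j\le m$, and let $H\ge\max\{j,\bar k,10df\}$ be an integer. Put $H'=H^{H^{3k+3}}$. If $(k,j,H)$ is attained, then either $\varepsilon\ge1/H'$ or $(k,j+1,H')$ is attained.*

*Proof.* Suppose both conclusions fail. Put $u_k=1/H$ and $u_{i-1}=u_i^{H^3}$, so that $u_{-1}=1/H'$. We prove by downward induction that
$$P\big(A(i,j,H,u_i)\big)\ge u_i,\qquad i=k,k-1,\dots,-1. \tag{4}$$
This is the hypothesis for $i=k$. It is a contradiction for $i=-1$, because $U_{-1}=0$.

Assume (4) for some $i\ge0$, and start in $A(i,j,H,u_i)$. Split the registered lines into a set $R^-$ of at most $j$ lines, each of length at most $H$, and a set $R^+$ of at most $m-j$ lines. Let $G$ be the set of lines of length at most $i$ in this initial state, and put $T=jH+1$.

Consider a run of $T$ consecutive epochs whose samples all lie in $G$. The probability of such an initial state followed by such a run is at least $u_i(u_i^f/2)^T$.

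During the run no line grows, and only lines of $R^-\cup R^+\cup G$ can be served or registered. Hence $U_i\ge u_i$ throughout, and every registered line longer than $H$ belongs to $R^+$. Since $R^-$ holds at most $jH$ customers, some epoch of the run falls into one of the following cases.

- It is idle.
- It serves a line of $G$, of length $i'\in\{1,\dots,i\}$. Afterwards either $U_{i'-1}<u_{i-1}$, or the state lies in $A(i-1,j,H,u_{i-1})$.
- It serves a line of $R^+$ longer than $H'$.
- It serves a line of $R^+$ of length at most $H'$. Afterwards the state lies in $A(k,j+1,H',1/H')$.

Suppose (4) fails for $i-1$. Take a union bound over the $T$ epochs, using stationarity, (1)–(3) and $1/H'\le u_{i-1}$. This gives
$$u_i(u_i^f/2)^T\le T(3+dH)u_{i-1}\le H^4u_{i-1}.$$
Since $T\le2H^2$ and $u_i\le1/H\le1/2$, it follows that
$$u_i^{1+2(f+1)H^2}\le u_i^{H^3-4}.$$
This is false for $H\ge10f$, which completes the induction. ∎

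*Proof of Theorem 1.* Take $k$ and $H_1$ from Lemma 1, and put $H_{j+1}=H_j^{H_j^{3k+3}}$. No triple with $j=m+1$ is attained. Lemmas 1 and 2 therefore give $1/\varepsilon\le H_{m+1}$.

Let $G_j=H_j^{3k+5}$. Since $3k+5\le H_j$, we have $\log G_{j+1}\le G_j$. Consequently
$$\ell_{m+1}\le\log G_1=(3k+5)\Big[f^{\bar k-k+1}\log(4d)+\log(10df\bar k)\Big].$$
Use the elementary bounds
$$(3k+5)f^{-k}\le5,\qquad \log(10df\bar k)\le2f\bar k\log(4d),\qquad 2\bar k(3\bar k+5)\le11\cdot2^{\bar k}.$$
They yield $\ell_{m+1}\le16f^{\bar k+1}\log(4d)\le f^{L+6}\log(4d)$. ∎

*Proof of Theorem 3.* Put $H=10dfm\bar k^2$. Since $\sum_{i\le\bar k}EU_i\ge1$, we have $EU_{\bar k}\ge1/(2\bar k)$. Hence $U_{\bar k}\ge1/(4\bar k)$ with probability at least $1/(4\bar k)$.

If a registered line is longer than $H$ and the next step is an epoch, then a line longer than $H$ is served. By (2), such states have probability at most $dL/H\le1/(20\bar k)$. Thus $(\bar k,m,H)$ is attained. Lemma 2 gives $\log(1/\varepsilon)\le H^{3\bar k+4}$, as required. ∎

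## 4 A Supermarket Model with Reserve Lines

In this section we prove Theorem 2. We define the policy, show that its stationary fraction measure has only fixed points as limits, and bound the mean of every fixed point.

The case of one register motivates the construction. Set aside a fraction $a$ of the lines and serve them through the register, only when the other sampled lines are empty. The other lines may then pass up a fraction of about $a$ of the epochs, so they need length about $\log_f\log(1/a)$. The reserve lines need length of order $\log(1/\varepsilon)$. Their contribution to $L$ is bounded if $a\le1/\log(1/\varepsilon)$.

### 4.1 The policy

Fix an absolute constant $a_*\in(0,10^{-4}]$ such that $(\log(1/a))^{-8}\ge360\sqrt a$ for all $0<a\le a_*$. If $\varepsilon>a_*$, always serving $I_1$ gives $L=\rho/\varepsilon\le1/a_*$. So assume $\varepsilon\le a_*$.

Put $t_0=\log(1/\varepsilon)$ and $t_{i+1}=4\log t_i$. Let $r$ be the largest $i\le m$ for which $t_0,\dots,t_i$ are all at least $\log(1/a_*)$. Define
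$$a_j=e^{-t_{r+1-j}}\quad(1\le j\le r+1),\qquad a_0=1-\sum_{j=1}^r a_j.$$
Then $a_{r+1}=\varepsilon$ and $a_1\le a_*$. For $1\le j\le r$,
$$\log(1/a_{j+1})=a_j^{-1/4},\qquad a_j^2\ge360\sqrt{a_{j+1}},\qquad a_{j+1}\le a_j/32. \tag{5}$$
Induction gives $t_i\le16\ell_{i+1}$ for $i\le r$. If $r<m$, then $t_r<a_*^{-1/4}$. In either case,
$$\log(1/a_1)\le\max\{16,a_*^{-1/4}\}\,\ell_{m+1}. \tag{6}$$

For $1\le j\le r$, assign $\lceil a_jn\rceil$ lines to class $j$. The remaining lines form class $0$. We use $r$ registers, and register $j$ always holds a line $R_j$ of class $j$. Every arrival joins its first sample. Set
$$\eta=\varepsilon/4,\qquad \eta'=\eta/(r+1),\qquad K=\lceil8/\varepsilon^2\rceil.$$

With probability $\eta$ an epoch is *exploring*. The server picks one of $I_1,R_1,\dots,R_r$ uniformly, serves it if it is nonempty, and keeps the same registered lines.

Otherwise the epoch is *ordinary*, and the first applicable rule is used:

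- **(a)** If $I_1$ is longer than $K$, serve $I_1$.
- **(b)** If a sampled line of class $0$ is nonempty, serve the first longest such line.
- **(c)** Serve the nonempty $R_j$ with the least index $j$, or idle if there is none.

At the end of an ordinary epoch, if $I_1$ has class $j\ge1$ and is now longer than $R_j$, it replaces $R_j$. Rule (a) and exploration are included to simplify the limit argument.

At an ordinary epoch, $\sum_i x_i^2$ changes by at most $1-2(x_{I_1}-K)$. Its drift is therefore at most
$$-2(\varepsilon-\eta)\sum_i x_i+n(2K+2).$$
By Foster's criterion a stationary distribution exists. We fix any one for each $n$.

### 4.2 The fraction measure and its fixed points

A *profile* is an array $s=(s_{j,k})$, with $0\le j\le r$ and $k\ge0$, such that
$$a_j=s_{j,0}\ge s_{j,1}\ge\dots\ge0,\qquad |s|:=\sum_j\sum_{k\ge1}s_{j,k}<\infty.$$

The *register chain* of $s$ has as its state the vector $h=(h_1,\dots,h_r)$ of lengths of the registered lines. At each step it draws $f$ independent fresh lines, each having class $j$ and length at least $k$ with probability $s_{j,k}$. It then performs one epoch of the policy. The $f$ lines that end up unregistered are *released*.

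Exploration leads from every state to $0$. For large $M$, the function $\sum_j(h_j-M)^+$ has drift at most $-\eta'/2$ whenever it is positive. Hence the register chain has a unique stationary distribution.

Under this distribution, let $\Phi_{j,k}(s)$ be the mean number of released lines of class $j$ and length at least $k$. For $k\ge1$, define
$$b_{j,k}(s)=\rho(s_{j,k-1}-s_{j,k})+\Phi_{j,k}(s)-fs_{j,k}. \tag{7}$$
The registers have the same law before and after an epoch, so
$$b_{j,k}(s)=\rho(s_{j,k-1}-s_{j,k})-P(\text{service in class }j\text{ at length }k). \tag{8}$$
In particular, $\sum_{j,k}|b_{j,k}(s)|\le2$. A *fixed point* is a profile $\pi$ with $b(\pi)=0$.

**Lemma 3.** *Let $s\le t$ be profiles and put $\Delta=t-s$. Then*
$$b_{j,k}(t)-b_{j,k}(s)\ge\eta'\Delta_{j,k+1}\quad\text{if }k\ge1\text{ and }\Delta_{j,k}=0, \tag{9}$$
$$\sum_j\sum_{k\ge1}\big[b_{j,k}(t)-b_{j,k}(s)\big]\le-\eta'\sum_j\Delta_{j,1}. \tag{10}$$

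*Proof.* Couple the two register chains with the same exploration decisions, the same sampled classes and ordered sampled lengths. Suppose the vectors of all $f+r$ lengths satisfy $z\le z'$ before an epoch.

If position $i$ is served in $z'$ and $z_i=z_i'$, then it is also served in $z$. This is clear for exploration. In rules (a)–(c), lowering the other lengths can only remove competitors. Service therefore preserves the order. Replacement takes the maximum and minimum of two coordinates, so it also preserves the order.

Starting both chains at $0$ and averaging over time shows that their stationary laws are ordered. Couple one further epoch from ordered stationary states.

The released lengths are ordered. With probability $\eta'\Delta_{j,k+1}$, the epoch explores a first sample of class $j$ whose length is at least $k+1$ under $t$ but not under $s$. Hence $\Phi_{j,k}(t)-\Phi_{j,k}(s)\ge\eta'\Delta_{j,k+1}$, and (7) gives (9).

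Similarly, an epoch that serves under $s$ also serves under $t$. With probability at least $\eta'\sum_j\Delta_{j,1}$, it serves only under $t$. By (8), $\sum_{j,k} b_{j,k}=\rho-P(\text{service})$, which gives (10). ∎

**Lemma 4.** *There is a fixed point $\pi$ such that $\limsup_{n\to\infty}L=|\pi|$.*

*Proof.* **Tightness.** In the system with $n$ lines, let $p_k$ be the mean fraction of lines of length at least $k$. By the balance argument of Section 3.1, an epoch serves at length at least $k$ with probability $\rho p_{k-1}$. Rule (a) and exploration give
$$(1-\eta)p_k\le\rho p_{k-1}\quad(k>K),\qquad \eta'P(h_j\ge k)\le\rho p_{k-1}\quad(k\ge1).$$
Since $\rho<1-\eta$, both tails decay geometrically, uniformly in $n$.

Let $S^n_{j,k}$ be $1/n$ times the number of unregistered lines of class $j$ and length at least $k$. Choose a subsequence along which $L$ tends to its upper limit and $(S^n,h)$ converges in law, in the product topology. Write $(S,h)$ for the limit. Then $S$ is almost surely a profile, and $L\to E|S|$ by dominated convergence.

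**Averaging.** One event changes each coordinate of $S^n$ by $O(1/n)$. Except with probability $O(1/n)$, the sampled lines are distinct and unregistered. Moreover, the transition probabilities of the register chain and the conditional mean numbers of released lines are bounded. For each $h$, each of them is a polynomial in finitely many coordinates of the profile. These facts justify the next two limits.

First apply stationarity to $g(S^n)\mathbf1\{h=h^0\}$, where $g$ is smooth and depends on finitely many coordinates. Letting $n\to\infty$ gives
$$E\Big[g(S)\big(P_S(h,h^0)-\mathbf1\{h=h^0\}\big)\Big]=0,$$
where $P_S$ is the transition matrix of the register chain of $S$. Hence, given $S$, the vector $h$ has the stationary law of that chain.

Next apply stationarity to $n\,g(S^n_{j,k})$ for smooth $g$. Taylor's formula and the preceding conclusion give $E[g'(S_{j,k})b_{j,k}(S)]=0$. Therefore
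$$E[b_{j,k}(S)\mid S_{j,k}]=0. \tag{11}$$

**The limit is deterministic.** Let $S'$ be an independent copy of $S$. Let $V$ be their coordinatewise maximum, and put $\Delta=V-S'$. If $\Delta_{j,k}>0$, apply (9) to $S\le V$. Otherwise apply it to $S'\le V$. In both cases,
$$\mathbf1\{S_{j,k}>S'_{j,k}\}\big[b_{j,k}(S)-b_{j,k}(S')\big]\le b_{j,k}(V)-b_{j,k}(S')-\eta'\mathbf1\{\Delta_{j,k}=0\}\Delta_{j,k+1}.$$
The left side has mean zero by (11) and independence. Sum over $j$ and $k\ge1$, which is allowed by absolute summability. Using (10) and $\Delta_{j,0}=0$, we obtain
$$E\sum_j\sum_{k\ge0}\mathbf1\{\Delta_{j,k}=0\}\Delta_{j,k+1}\le0.$$
Induction on $k$ gives $\Delta=0$ almost surely. By symmetry $S=S'$, so $S$ equals a constant profile $\pi$. Now (11) gives $b(\pi)=0$. ∎

### 4.3 The mean of a fixed point

Fix a fixed point $\pi$. All probabilities below refer to its stationary register chain. Summing (8) gives
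$$P(\text{service in class }j\text{ at length}\ge k)=\rho\pi_{j,k-1},\qquad P(\text{idle})=\varepsilon. \tag{12}$$

For $1\le j\le r+1$, an epoch is a *call to $j$* if it reaches rule (c) and $h_1=\dots=h_{j-1}=0$. Let $D_j$ be the probability of a call to $j$. Then $D_{r+1}\ge\varepsilon-\eta=3\varepsilon/4$.

Put $v=\sum_{j\ge1}\pi_{j,K+1}$. The sum of the register lengths falls by at most one per epoch. Balancing its crossings of each level shows that its mean upward jump is at most one. From $h=0$, it rises by at least $K$ with probability at least $(1-\eta)v$. Thus $\frac{3\varepsilon}4\cdot\frac34vK\le1$, and
$$v\le\varepsilon/4. \tag{13}$$

An epoch idles or serves a class at least $j$ with probability $\varepsilon+\rho\sum_{i=j}^r a_i$, which lies in $[a_j,2a_j]$. These epochs include all calls to $j$. The others are exploring or use rule (a), and have probability at most $\eta+v\le\varepsilon/2$. Therefore
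$$a_j/2\le D_j\le2a_j,\qquad 1\le j\le r+1. \tag{14}$$

**Lemma 5.** $\sum_{k\ge1}\pi_{0,k}\le\log_f\log(1/a_1)+4$.

*Proof.* Put $y_k=1-\pi_{0,k}$, and let $1\le k\le K$. If some sample has class $0$ and length at least $k$, then such a line is served, unless the epoch explores or applies rule (a) to another class. By (12) and (13),
$$y_k^f\ge\varepsilon/2+\rho y_{k-1}\ge\min\{1/2,y_{k-1}\}.$$
The first inequality also gives $y_1^f\ge a_1/2$, including when $r=0$. Hence $y_k\ge\min\{1/2,(a_1/2)^{f^{-k}}\}$. It follows that $\pi_{0,k_0}\le1/2$ for
$$k_0=\lceil\log_f\log_2(2/a_1)\rceil\le K.$$

Now let $k>k_0$. An ordinary epoch serves class $0$ at length at least $k$ if $I_1$ is such a line. It also does so if $I_2$ is such a line and $I_1$ is neither such a line nor longer than $K$. Thus
$$\rho\pi_{0,k-1}\ge(1-\eta)\big(\tfrac32-v\big)\pi_{0,k}\ge\tfrac43\pi_{0,k}.$$
The required sum is at most $k_0+3/2$, and $k_0\le\log_f\log(1/a_1)+2$. ∎

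For the reserve classes, we must control bursts of calls that could empty a register before it is refilled. Fix $1\le j\le r$ and put
$$\kappa_j=\max\{k:\pi_{j,k}>a_j/4\},\qquad B_j=\{h_1=\dots=h_{j-1}=0,\ h_j\le\kappa_j\}.$$
By (13), $0\le\kappa_j\le K$. Let $c_{j,k}$ be the probability that $h_j$ moves from $k$ to $k-1$ in one epoch.

Class $0$ can be served only if one of its nonempty lines is sampled. Hence $y_1^f\le1-\rho a_0\le2a_1$, and
$$y_1^{f-1}\le\sqrt{2a_1}\le1/50. \tag{15}$$
A call to $1$ with $I_1$ outside class $0$ therefore has probability at most $2a_1/50\le D_1/4$.

By (12) and (14), calls to $j$ with $h_j\le\kappa_j+1$ have probability at least $a_j/4$. The samples are independent of $h$, so at least three quarters of this probability has $I_1$ in class $0$. Such a call replaces no registered line and ends in $B_j$. It lowers $h_j$ unless it is also a call to $j+1$, and $D_{j+1}\le a_j/16$. Thus
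$$P(B_j)\ge a_j/8,\qquad \sum_{k=1}^{\kappa_j+1}c_{j,k}\ge a_j/8. \tag{16}$$

**Lemma 6.** *For $1\le j\le r$ and every initial state, the expected number of epochs until $h_j$ changes is at least $a_j^{-1/2}$.*

*Proof.* A change requires exploration, a first sample of class $j$, or a call to $j$. For $j=1$, this has probability at most $4a_1$ per epoch in every state, and the claim follows.

Let $j\ge2$. Consider a first epoch that is ordinary, has $I_1$ in class $j-1$ with length at least $\kappa_{j-1}$, and samples a nonempty line of class $0$. By (15), this has probability at least $a_{j-1}/5$. It leaves $h_j$ unchanged and ensures $h_{j-1}\ge\kappa_{j-1}$.

The first $j-1$ registers now dominate their values in every state of $B_{j-1}$. They form a Markov chain on their own, which is monotone by the coupling of Lemma 3. Raising them can only remove calls to $j$. Comparing with the stationary chain conditioned to start in $B_{j-1}$, we get
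$$P(\text{a call to }j\text{ in the next }t\text{ epochs})\le\frac{tD_j}{P(B_{j-1})}\le\frac{16ta_j}{a_{j-1}}.$$
The other two causes of change contribute at most $2ta_j$. For $t=\lfloor a_{j-1}/(36a_j)\rfloor$, the total is at most $1/2$. By (5), the expected time until a change is at least
$$\frac{a_{j-1}}{10}(t+1)\ge\frac{a_{j-1}^2}{360a_j}\ge a_j^{-1/2}.\qquad∎$$

**Lemma 7.** *For $1\le j\le r$, we have $\sum_{k\ge1}\pi_{j,k}\le34a_j^{1/4}$.*

*Proof.* Put $F(k)=P(h_j<k)$ and $\theta=\sqrt{a_j}/8$. Each move from $k$ to $k-1$ begins a stay at $k-1$. By stationarity and Lemma 6,
$$F(k)-F(k-1)\ge a_j^{-1/2}c_{j,k}. \tag{17}$$
Also, $c_{j,k}$ equals the probability of a move from below $k$ to at least $k$. The replacement rule therefore gives
$$c_{j,k}\ge\tfrac12F(k)\pi_{j,k}\quad(1\le k\le K),\qquad c_{j,k}\ge\tfrac12F(k)\pi_{j,k+1}\quad(k\ge1). \tag{18}$$

For $1\le k\le\kappa_j$, (17) and (18) yield $F(k-1)\le(1-\theta)F(k)$. Since $F(1)\ge D_{j+1}\ge a_{j+1}/2$, it follows from (5) that
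$$\kappa_j\le1+\theta^{-1}\log(2/a_{j+1})\le1+16a_j^{-3/4}.$$

Next, (16) and (17) give $F(\kappa_j+1)\ge\theta$. By (18) and (12),
$$\frac\theta2\sum_{k\ge\kappa_j+2}\pi_{j,k}\le\sum_{k\ge1}c_{j,k}\le a_j.$$
Combining the two estimates, we obtain
$$\sum_{k\ge1}\pi_{j,k}\le a_j(\kappa_j+1)+16\sqrt{a_j}\le34a_j^{1/4}.\qquad∎$$

*Proof of Theorem 2.* By (5) and $a_1\le10^{-4}$, the bounds of Lemma 7 sum to at most $6$. Lemmas 4 and 5 then give
$$\limsup_{n\to\infty}L\le\log_f\log(1/a_1)+10.$$
By (6) and $f\ge2$, this is at most $\log_f\ell_{m+1}+C$ for an absolute constant $C$. ∎

## References

1. Q.-L. Li. Super-exponential solution in Markovian supermarket models: framework and challenge. arXiv preprint, 2011.
2. N. D. Vvedenskaya, R. L. Dobrushin and F. I. Karpelevich. Queueing system with selection of the shortest of two queues: an asymptotic approach. *Problems of Information Transmission* 32, 1996.
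3. M. Mitzenmacher. The power of two choices in randomized load balancing. *IEEE Transactions on Parallel and Distributed Systems* 12, 2001.
4. M. Alanyali and M. Dashouk. Occupancy distributions of homogeneous queueing systems under opportunistic scheduling. *IEEE Transactions on Information Theory* 57, 2011.
5. A. B. Dieker and T. Suk. Randomized longest-queue-first scheduling for large-scale buffered systems. *Advances in Applied Probability* 47, 2015.
6. L. Tassiulas. Linear complexity algorithms for maximum throughput in radio networks and input queued switches. *IEEE INFOCOM*, 1998.
7. M. Mitzenmacher, B. Prabhakar and D. Shah. Load balancing with memory. *IEEE FOCS*, 2002.
8. M. J. Luczak and J. R. Norris. Averaging over fast variables in the fluid limit for Markov chains: application to the supermarket model with memory. *Annals of Applied Probability* 23, 2013.
9. D. Los, T. Sauerwald and J. Sylvester. Balanced allocations with heterogeneous bins: the power of memory. arXiv:2301.09810, 2023.
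10. D. Gamarnik, J. N. Tsitsiklis and M. Zubeldia. Delay, memory, and messaging tradeoffs in distributed service systems. *Stochastic Systems* 8, 2018.
11. Y. Azar, A. Z. Broder, A. R. Karlin and E. Upfal. Balanced allocations. *SIAM Journal on Computing* 29, 1999.
12. P. J. Hunt and T. G. Kurtz. Large loss networks. *Stochastic Processes and their Applications* 53, 1994.
13. M. G. Crandall and L. Tartar. Some relations between nonexpansive and order preserving mappings. *Proceedings of the American Mathematical Society* 78, 1980.
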